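\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Ideal Block Diagonal Preconditioners with Polynomially Many Eigenvalues for Nonsingular Symmetric Block Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonsingular real symmetric matrices with $N\times N$ blocks, any of which may be singular. We prove that every such matrix has a positive definite block diagonal preconditioner that leaves $O(N^{10})$ distinct eigenvalues, whatever the sizes and ranks of the blocks. In exact arithmetic, MINRES then terminates in a number of steps that is polynomial in the number of blocks. The proof rests on low-rank augmentation of Schur complements. It is an existence proof, and it bounds neither the cost of the preconditioner nor the resulting condition number.
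\end{abstract}

\section{Introduction}

Consider the linear system
\begin{equation}\label{eq:system}
\sK x=f,\qquad
\sK=\begin{bmatrix}
K_{11}&\cdots&K_{1N}\\ \vdots&&\vdots\\ K_{N1}&\cdots&K_{NN}
\end{bmatrix},
\end{equation}
where $\sK$ is real, symmetric and nonsingular, and the diagonal blocks are square. We are interested in symmetric positive definite preconditioners $\sM=\diag(M_1,\dots,M_N)$. If $\sM^{-1}\sK$ has $d$ distinct eigenvalues, then preconditioned MINRES terminates within $d$ steps in exact arithmetic. The preconditioner is called \emph{ideal} when $d$ is bounded independently of the block sizes.

Ideal preconditioners are known for the saddle-point matrix $\left[\begin{smallmatrix}A&B^T\\B&0\end{smallmatrix}\right]$. Murphy, Golub, and Wathen \cite{mgw} obtain three eigenvalues when $A$ is positive definite. When $A$ is semidefinite, Greif and Sch\"otzau \cite{gs} obtain two if its nullity is maximal. Bradley and Greif \cite{bg} obtain four for each intermediate nullity, by augmenting $A$ with a term of the least possible rank.

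Less is known for other block structures. Sogn and Zulehner \cite[Theorem 2.3]{sz} obtain at most $N(N+1)/2$ eigenvalues for block tridiagonal matrices in which $K_{11}$ is positive definite, the other diagonal blocks vanish, and the successive Schur complements are nonsingular. With nonzero diagonal blocks, the Schur complement preconditioner gives intervals of eigenvalues \cite{bmpp,sz}. Pearson and Potschka \cite{pp} recover two eigenvalues in that setting, with a preconditioner that is not block diagonal. Southworth and Olivier \cite{so} show that, already for $N=2$, block diagonal preconditioning with the exact Schur complement need not give a bounded iteration count, and they ask whether another choice is better. If leading blocks are singular, the Schur complements may not exist at all \cite{bsz}.

{\bf Contribution of this paper.}
We show that \emph{every} matrix \eqref{eq:system} has a positive definite block diagonal preconditioner that leaves at most $cN^{10}$ distinct eigenvalues, where $c$ is an absolute constant (Theorem~\ref{thm:main}). There is no assumption on the sparsity pattern, or on the sizes, ranks or signs of the blocks. Some matrices need $N$ eigenvalues, so the worst case grows polynomially with $N$. We know of no published bound for this class that depends on $N$ alone.

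The difficulty comes from singular leading blocks. In their absence, one can scale the successive Schur complements far apart and correct each cluster of eigenvalues to a point, much as in the multiplicative inverse eigenvalue problem \cite{deo,fno}. In their presence, elimination produces pivots $\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$. Such a pivot gives two clusters of opposite signs, and small changes in the preconditioner move them together. We separate them by a low-rank augmentation of the pivot, a device suggested by \cite{bg}. The rank that we can supply is governed by the distance of $\sK$ from a bipartite block structure, measured in rank. The same distance limits the number of eigenvalues that fail to occur in pairs $\pm\lambda$. We show that these two quantities agree up to a polynomial factor in $N$, and that the paired eigenvalues can be made exactly multiple at the same time.

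{\bf Outline.} Section~\ref{sec:background} collects the algebraic tools. Section~\ref{sec:chain} constructs an elimination order in which the singular pivots can be augmented. Section~\ref{sec:prec} defines and analyzes the preconditioner, and Section~\ref{sec:conclusions} lists some open questions.

\section{Mathematical background}\label{sec:background}

\subsection{Chains of Schur complements}\label{sec:chains}

We regard a nonsingular symmetric block matrix $K$ as a bilinear form on $V=V_1\oplus\dots\oplus V_N$, and call the spaces $V_i$ \emph{blocks}; they may be zero. In this subsection and in Section~\ref{sec:chain}, orthogonality refers to this form. A subspace $U$ is \emph{graded} if it is the sum of the spaces $U\cap V_i$, and \emph{nondegenerate} if $K|_U$ is nonsingular. For such a $U$ we write $K/U$ for the Schur complement, a nonsingular form on the graded space $V/U$.

A \emph{section} of $K$ is a form $(K|_{U'})/U$, where $U\subseteq U'$ are graded and nondegenerate. A \emph{chain} is a sequence $0=U^0\subset U^1\subset\dots\subset U^L=V$ of graded nondegenerate subspaces. Its \emph{stages} are the sections $K^a=(K|_{U^a})/U^{a-1}$.

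The inverse $K^{-1}$ is a form on the dual space $V^*$. By the block inversion formula, $U$ is nondegenerate exactly when its annihilator $U^\circ$ is, and then
\begin{equation}\label{eq:dual}
(K/U)^{-1}=K^{-1}|_{U^\circ},\qquad (K|_U)^{-1}=K^{-1}/U^\circ .
\end{equation}
A chain for $K^{-1}$ therefore gives a chain for $K$, with the inverse stages in reverse order.

Let $J_m$ be the adjacency matrix of the path on $m$ vertices, which is nonsingular for even $m$. We use three kinds of stages, each described in a suitable basis.
\begin{itemize}
\item A \emph{definite stage} is $\pm I_n$, lying in one block.
\item A \emph{hyperbolic stage} has the quadratic form $2u^Tv$, where $u,v\in\R^n$ lie in two different blocks.
\item A \emph{path stage} is $J_{2\ell}\otimes I_n$ or its inverse, with $\ell\le N$. Each of its $2\ell$ groups of $n$ coordinates lies in one block, and the first and last groups lie in the same block.
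\end{itemize}
The next lemma is a block version of elimination with $1\times1$ and $2\times2$ pivots \cite{bp}.

\begin{lemma}\label{lem:pivot}
Every $K$ has a chain consisting of at most $2N^2$ definite stages and at most one hyperbolic stage for each pair of blocks.
\end{lemma}

\begin{proof}
Eliminate a maximal nondegenerate subspace of $V_1$ in at most two definite stages. Afterwards $K_{11}=0$.

Suppose that $K_{11},\dots,K_{1,k-1}$ vanish, where $k\ge2$. Write $V_1=X\oplus\ker K_{k1}$, and choose $Y\subseteq V_k$ that pairs nondegenerately with $X$. On $X\oplus Y$ the form is $\left[\begin{smallmatrix}0&I\\I&D\end{smallmatrix}\right]$, and we may take $D$ diagonal with entries $0,\pm1$. The entries $1$ give two definite stages, by eliminating the coordinates in $Y$ first. So do the entries $-1$, and the entries $0$ give a hyperbolic stage. Since $\ker K_{k1}$ is orthogonal to $X\oplus Y$, the blocks $K_{11},\dots,K_{1k}$ vanish after this elimination.

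After $k=N$, nonsingularity shows that nothing is left of $V_1$. Repeating for the other blocks uses at most $2N+4\binom N2=2N^2$ definite stages.
\end{proof}

\subsection{Distance from a bipartite structure}

For a \emph{sign vector} $s\in\{0,1,-1\}^N$, let $S=\diag(s_1I,\dots,s_NI)$, and put
\[
w_K(s)=\rank(SK+KS),\qquad r_i(K)=\min\{w_K(s):s_i\ne0\}.
\]
The $(j,k)$ block of $SK+KS$ is $(s_j+s_k)K_{jk}$. If $SK+KS=0$ and $S$ is nonsingular, then the block graph is bipartite, and every block diagonal preconditioner gives a spectrum symmetric about zero.

\begin{lemma}\label{lem:w}
We have $w_{K^{-1}}=w_K$. If $K'$ is a section of $K$ whose dimension is smaller by $e$, then $w_K-2e\le w_{K'}\le w_K$.
\end{lemma}

\begin{proof}
The first claim follows from $K^{-1}(SK+KS)K^{-1}=K^{-1}S+SK^{-1}$. Restricting $K$ to a graded subspace restricts $SK+KS$ to it, which proves the second claim for restrictions. By \eqref{eq:dual} it also holds for Schur complements.
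\end{proof}

\subsection{Matrices with few distinct eigenvalues}\label{sec:few}

Let $\Psi_0$ be symmetric, and let the columns of $Q$ be an orthonormal basis of its kernel. A nearby symmetric matrix $\Psi$ has the same nullity exactly when its Schur complement onto $\range(Q)$ vanishes. We call this the \emph{nullity equation}; compare \cite{fno}. The Schur complement is analytic in $\Psi$, and its derivative at $\Psi_0$ is $E\mapsto Q^TEQ$.

Let $A$ and $B$ be symmetric, with orthonormal bases $Q_l$ and $Q_l'$ for their respective eigenspaces. We say that $F=A+B$ is a \emph{$d$-splitting} if $A$ and $B$ each have at most $d$ distinct eigenvalues and the linear map
\begin{equation}\label{eq:onto}
(E,\mu,\mu')\longmapsto
\Big( (Q_l^TEQ_l-\mu_lI)_l,\ \ (-Q_l'^TEQ_l'-\mu_l'I)_l \Big),\qquad E=E^T,
\end{equation}
is onto the tuples of symmetric matrices. This is a transversality condition of the kind used in \cite{barrett}. Taking adjoints, it says that $Z=0$ is the only symmetric matrix that commutes with $A$ and $B$ and has trace zero on each of their eigenspaces.

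By the implicit function theorem, applied to the nullity equations, the matrices that have a $d$-splitting form an open set. This set is invariant under orthogonal similarity and nonzero scaling. Replacing $A,B$ by $A+\gamma I$, $B-\gamma I$, we may always assume that both are nonsingular.

\begin{lemma}\label{lem:split}
For all integers $k\ge1$ and $t\ge0$, some positive semidefinite matrix $F_0$ of order $k$ and rank at most $t$ has a $d$-splitting with $d=5\lceil k/\max\{t,1\}\rceil$.
\end{lemma}

\begin{proof}
If $t=0$, take $A=-B$ with simple eigenvalues. Otherwise let $q=\lceil k/t\rceil$, $p=\lfloor k/q\rfloor\le t$, and $e=k-pq<q$. Write $J_p=A_0+A_1$, where $A_0$ contains the edges $\{1,2\},\{3,4\},\dots$, and put $B_0=A_1+3I+2e_1e_1^T$. The eigenvalues of $A_0$ lie in $\{0,\pm1\}$. Those of $B_0$ lie in $\{2,3,4,5\}$, and $5$ is simple, with eigenvector $e_1$. The matrix $A_0+B_0$ is positive definite and tridiagonal, with nonzero subdiagonal. Define
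\[
A=(J_q\otimes I_p+e_1e_1^T\otimes A_0)\oplus\Lambda,\qquad
B=(-J_q\otimes I_p+e_1e_1^T\otimes B_0)\oplus(-\Lambda),
\]
where $\Lambda$ is diagonal with $e$ large, distinct, positive entries. Diagonalizing $A_0$ and $B_0$ shows that $A$ and $B$ have at most $5q$ distinct eigenvalues each. Moreover $F_0=A+B=(A_0+B_0)\oplus0$.

Let $Z$ be as in the criterion above. It vanishes on the last $e$ coordinates, which belong to simple eigenvalues. It preserves $\range(F_0)$, and there it commutes with $A_0$ and $B_0$. Hence $Ze_1=\gamma e_1$ for some $\gamma$. The space $\ker(Z-\gamma I)$ is invariant under $F_0$, so it contains the first $p$ coordinate vectors. It is invariant under $A$, so it contains the first $pq$. The trace condition now gives $\gamma=0$.
\end{proof}

Our last tool lets a matrix with two eigenvalues stand in for a generic one.

\begin{lemma}\label{lem:two}
Let $g(d_1,\dots,d_n)$ be a nonzero polynomial of degree at most one in each variable. Then $g$ is nonzero at some point with $\lfloor n/2\rfloor$ coordinates equal to a number $\alpha>0$ and the others equal to a number $\beta>0$.
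\end{lemma}

\begin{proof}
We use Gottlieb's theorem \cite{gottlieb}: if $k\le h\le n-k$, and real numbers $c_J$ indexed by the $k$-subsets of an $n$-set satisfy $\sum_{J\subseteq I}c_J=0$ for every $h$-subset $I$, then all $c_J$ vanish.

Let $h=\lfloor n/2\rfloor$, and suppose that $g$ vanishes at all the points described. Then so does its homogeneous part $\sum_{|J|=k}c_J\prod_{j\in J}d_j$. If $k\le h$, the coefficient of $\alpha^k$ gives $\sum_{J\subseteq I}c_J=0$ for every $h$-subset $I$, and the theorem applies. If $k>h$, the coefficient of $\alpha^h\beta^{k-h}$ gives $\sum_{J\supseteq I}c_J=0$, and the theorem applies to the complements. Thus $g=0$, a contradiction.
\end{proof}

\section{Selection of the chain}\label{sec:chain}

To augment a hyperbolic stage, we will need a definite stage next to it and in the same block. The matrix $\sK$ may have no nonzero diagonal block, so we first show how elimination can create definite subspaces.

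\begin{lemma}\label{lem:create}
Suppose that $r_i(K)\ge100N^3\rho$ for an integer $\rho\ge1$, and let $Z$ be a subspace of dimension at most $3N\rho$. There are a graded nondegenerate subspace $U$ and a subspace $T\subseteq V_i$, both orthogonal to $Z$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\dim U\le4N\rho$, $\dim T=\rho$, and $K/U$ is definite on $T$;
\item either $K|_U$ has a chain of at most $2N$ definite stages, or it is a path stage;
\item in the latter case, $\dim U\le w_K(s)$ whenever $s$ is nonzero on a block met by $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Join distinct indices $j,k$ by an edge if $\rank K_{jk}\ge100N\rho$, and mark $j$ if $\rank K_{jj}\ge25N\rho$. Suppose that the component of $i$ is bipartite and has no marks. Take $s=\pm1$ on its two sides and $s=0$ elsewhere. Every block of $SK+KS$ then has rank below $100N\rho$, which contradicts the hypothesis. This leaves two cases, in each of which we choose a walk $j_1,\dots,j_m$.

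\textbf{Case I:} The component has a marked vertex. Take a shortest path from a marked vertex $j_1$ to $j_m=i$. Then $m\le N$, and only $j_1$ is marked.

\textbf{Case II:} The component has no marks and is not bipartite. Let $j$ be a neighbor of $i$. Breadth-first search gives a closed walk from $j$ of odd length at most $2N-1$. Extend it to the walk $i,j,\dots,j,i$. Then $m$ is even and $m\le2N+2$.

Let $Y_j=V_j\cap Z^\perp$, intersected also with $\ker K_{jj}$ if $j$ is unmarked. Its codimension in $V_j$ is at most $28N\rho$, so on these subspaces each edge still has rank at least $44N\rho$. We choose matrices $X_1,\dots,X_m$ in turn. The $2\rho$ columns of $X_v$ lie in the subspace $Y^v$ of vectors in $Y_{j_v}$ that are orthogonal to $X_1,\dots,X_{v-2}$. We impose three conditions.
\begin{itemize}
\item If $v<m$, the pairing of $X_v$ with $Y^{v+1}$ has rank $2\rho$. This is possible because $Y^{v+1}$ is already determined, and its pairing with $Y^v$ has rank at least $44N\rho-4m\rho\ge2\rho$.
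\item If $v>1$, then $X_{v-1}^TKX_v$ is nonsingular. This is possible by the first condition for $v-1$.
\item In Case I, $X_1^TKX_1$ is nonsingular. This is possible because $K$ has rank at least $19N\rho$ on $Y_{j_1}$.
\end{itemize}
Each condition excludes a proper algebraic subset of a linear space, so they can be met together. Normalize so that $X_{v-1}^TKX_v=I$.

In Case I, the matrix $(X_v^TKX_{v'})$ is $J_m\otimes I$ with a nonsingular matrix added to its first diagonal block. Its successive Schur complements are nonsingular, and each splits into at most two definite stages. Let $U$ be spanned by $X_1,\dots,X_{m-1}$. Then $K/U$ is nonsingular on the span of $X_m$.

In Case II, the matrix is $J_m\otimes I$. Let $U$ be spanned by $X_2,\dots,X_{m-1}$. This is a path stage, and $K/U$ is nonsingular on the span of $X_1$ and $X_m$.

In both cases we have a nondegenerate subspace of block $i$ of dimension at least $2\rho$. It contains a definite subspace $T$ of dimension $\rho$. For (iii), a sign vector that is nonzero somewhere on an odd closed walk has $s_j+s_k\ne0$ on one of its edges. Hence $w_K(s)\ge100N\rho\ge\dim U$.
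\end{proof}

From now on we write $w=w_{\sK}$ and $r_i=r_i(\sK)$.

\begin{proposition}\label{prop:chain}
The matrix $\sK$ has a chain of $O(N^3)$ definite stages, at most $N^3$ hyperbolic stages and at most $2N^2$ path stages, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each hyperbolic stage, with $u\in\R^n$ in block $j$, is directly followed by a definite stage in block $j$ of some dimension $t\ge0$, called its \emph{augmenting stage}. The section formed by the two stages is $2u^Tv+\eta z^Tz$, with $z\in\R^t$ and $\eta=\pm1$, and
\begin{equation}\label{eq:t}
\min\{n,r_j\}\le200N^5(t+1).
\end{equation}
\item For every sign vector $s$, the augmenting stages in blocks with $s_j\ne0$ have total dimension at most $w(s)$. Each path stage that meets such a block has dimension at most $w(s)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Number the blocks so that $r_1\le\dots\le r_N$, and let $\rho_i=\lfloor r_i/(200N^3)\rfloor$. Starting with $K_1=\sK$, round $i$ passes from a section $K_i$ to a section $K_{i+1}$. If $\rho_i=0$, it does nothing. Otherwise it has four steps.

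\emph{Step 1.} Apply Lemma~\ref{lem:create} to $K_i^{-1}$, with block $i$, $\rho=\rho_i$ and $Z=0$. By \eqref{eq:dual} we obtain a nonsingular restriction $K'=K_i|_{V'}$ such that $K_i/V'$ consists of one path stage or at most $2N$ definite stages. We also obtain a $\rho_i$-dimensional space $G$ in block $i$ of $(V')^*$ on which $(K')^{-1}$ is definite. The annihilator $G^\circ\subseteq V'$ is graded and nondegenerate, and it contains $V'_j$ for $j\ne i$.

\emph{Step 2.} Let $Z\subseteq G^\circ$ be spanned by the components, in the blocks $j\ne i$, of the vectors in $(K')^{-1}G$. Let $e=\dim(Z\cap Z^\perp)$. Choose $e$ vectors of $G^\circ$, each in one block, that pair nondegenerately with $Z\cap Z^\perp$. Adding them to $Z$ gives a graded nondegenerate space $Z_i$ with $\dim Z_i\le2N\rho_i$.

\emph{Step 3.} Starting from the form on $G^\circ$, apply Lemma~\ref{lem:create} with $\rho=\rho_i$ to the blocks $j=i,\dots,N$ in turn, passing to the Schur complement each time. Call the definite spaces $T_{ij}$. In each application, require orthogonality to $Z_i$ and to the earlier spaces $T_{ij'}$ of this round. The final Schur complement then contains the orthogonal sum $Z_i\oplus T_{ii}\oplus\dots\oplus T_{iN}$. Let $U\subseteq G^\circ$ be its preimage, which is graded and nondegenerate.

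\emph{Step 4.} We have $G\subseteq U^\circ$. Since $Z\subseteq U$, the space $G$ is orthogonal under $(K')^{-1}$ to every block $j\ne i$ of $U^\circ$. Its orthogonal complement in $U^\circ$ is therefore graded. By \eqref{eq:dual}, we get an orthogonal sum of graded forms
\[
K'/U=K_{i+1}\oplus T_i,
\]
where $T_i$ is definite, has dimension $\rho_i$, and lies in block $i$.

Round $i$ lowers the dimension by at most $(4N^2+7N+1)\rho_i\le12N^2\rho_i$. By Lemma~\ref{lem:w}, every form $K$ used in this round satisfies $r_j(K)\ge r_j-24N^3\rho_i\ge100N^3\rho_i$ for $j\ge i$. This justifies the applications of Lemma~\ref{lem:create}.

Now apply Lemma~\ref{lem:pivot} to each $Z_i$ and to $K_{N+1}$. A definite orthogonal summand can be cut into orthogonal pieces, and each piece can be inserted after any stage of the other summand. Consider a hyperbolic stage with $u$ in block $j$.
\begin{itemize}
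\item If it comes from $Z_i$ with $i\le j$, give it a piece of $T_{ij}$ of dimension $t=\lfloor\rho_i/N\rfloor$. Fewer than $N$ stages draw on $T_{ij}$, and $n\le N\rho_i\le N^2(t+1)$.
\item Otherwise it is a stage of $K_{j+1}$. Give it a piece of $T_j$ of dimension $t=\lfloor\rho_j/N^2\rfloor$. Fewer than $N^2$ stages draw on $T_j$, and $r_j\le200N^5(t+1)$.
\end{itemize}
The unused part of each summand becomes one more definite stage. This proves (i), and the stage counts follow because Lemma~\ref{lem:create} was applied at most $N(N+1)$ times.

If $s_j\ne0$, then $r_j\le w(s)$, and the augmenting stages in block $j$ have total dimension at most $(N+1)\rho_j\le w(s)/N$. This gives the first claim in (ii). The second follows from Lemmas~\ref{lem:w} and \ref{lem:create}(iii).
\end{proof}

\section{Block diagonal preconditioning for arbitrary ranks}\label{sec:prec}

\subsection{Preconditioner derivation}\label{sec:derive}

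Fix the chain of Proposition~\ref{prop:chain}. Write $U^a=U^{a-1}\oplus V^a$ with $V^a$ graded, and choose bases in which the stages take their stated forms. This is a block diagonal change of basis. For a definite or hyperbolic stage, divide the indices $1,\dots,n$ into two \emph{halves}, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Empty stages and halves are ignored.

\paragraph{Augmentation.} For a hyperbolic stage with $u$ in block $j$, put $R=6N^2r_j$. Call the stage \emph{large} if $n>5R$, and \emph{small} otherwise. For a half of size $k$, let $k'=R$ if the stage is large, and $k'=k$ if it is small. Then $k'\le k$, and by \eqref{eq:t},
\begin{equation}\label{eq:k}
k'\le30N^2\min\{n,r_j\}\le6000N^7(t+1).
\end{equation}
Take $F_0$ from Lemma~\ref{lem:split}, of order $k'$ and rank at most $t$; it is void if $k'=0$. Choose a $t\times n$ matrix $\Phi=[\Phi_1\ \Phi_2]$ so that $\Phi_l^T\Phi_l=F_0\oplus0$ for the matrix $F_0$ of half $l$.

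Let $G_\sigma$ be the substitution $z\mapsto z+\sigma\Phi u$, made in all augmenting stages. It is block diagonal, since $z$ and $u$ lie in the same block. In $\sK_\sigma=G_\sigma^T\sK G_\sigma$, a hyperbolic stage and its augmenting stage together have the form $2u^Tv+\eta\|z+\sigma\Phi u\|^2$. The hyperbolic stage thus becomes
\begin{equation}\label{eq:aug}
K^a_\sigma=\begin{bmatrix}\eta\sigma^2\Phi^T\Phi&I\\I&0\end{bmatrix}.
\end{equation}
Eliminating $u$ and $v$ forces $u=0$, so the augmenting stage is unchanged. So are all the remaining stages.

\paragraph{Base matrices.} Let $\Theta=\diag(\theta_1I,\theta_2I)$ conform to the halves, with $\theta_1,\theta_2>0$. Define
\[
M_0^a=\begin{cases}
P^T\Theta P,\quad P\in SO(n),&\text{for a definite stage},\\
\diag(P^TP,\ P^{-1}\Theta^2P^{-T}),\quad \det P>0,&\text{for a hyperbolic stage},\\
I,&\text{for a path stage}.
\end{cases}
\]
Each definite or hyperbolic stage has its own \emph{base parameters} $(P,\theta_1,\theta_2)$. We will choose them close to $(I,1,2)$.

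\paragraph{The preconditioner.} For a path stage, let $H^a=(e_1e_{2\ell}^T+e_{2\ell}e_1^T)\otimes F_0$, with $F_0$ from Lemma~\ref{lem:split} for $k=t=n$. For the other stages let $H^a=0$. We precondition $\sK_\sigma$ with
\begin{equation}\label{eq:M}
\sM_\sigma=\bigoplus_a\epsilon^{-a}M^a,\qquad
M^a=M_0^a+\sigma^2(H^a+\Delta^a),\qquad \epsilon=\sigma^3 .
\end{equation}
The symmetric matrices $\Delta=(\Delta^a)$ are unknowns. For a definite stage $\Delta^a$ is unrestricted, for a hyperbolic stage it acts on $u$ only, and for a path stage it is $\diag(\Delta_1,\dots,\Delta_{2\ell})$. The two ends of a path stage lie in the same block, so $\sM_\sigma$ is block diagonal in the original partition. It is positive definite for bounded $\Delta$ and small $\sigma>0$.

\subsection{Analysis of $\sM_\sigma$}

For a hyperbolic or path stage, the eigenvalues of the pencil $(K^a,M_0^a)$ come in \emph{pairs} $\pm\lambda$ with $\lambda>0$. We use the following $M_0^a$-orthonormal bases $X_\pm$ of the eigenspaces, and attach a matrix $F$ to each pair. For half $l$ of a hyperbolic stage, with $I_{(l)}$ the corresponding columns of $I_n$, we have $\lambda=1/\theta_l$ and put
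\begin{equation}\label{eq:XF}
X_\pm=\frac1{\sqrt2}\begin{bmatrix}P^{-1}I_{(l)}\\ \pm\lambda P^TI_{(l)}\end{bmatrix},
\qquad F=\eta\,(\Phi P^{-1}I_{(l)})^T(\Phi P^{-1}I_{(l)}).
\end{equation}
For a path stage, $X_+=x\otimes I$, where $x$ is a unit eigenvector of $J_{2\ell}$. We get $X_-$ by negating the even entries of $x$, and put $F=-4\lambda x_1x_{2\ell}F_0$. Note that $x_1x_{2\ell}\ne0$.

For each pair let $Y=X_+^T\Delta^aX_+=X_-^T\Delta^aX_-$. For an eigenvalue of a definite stage, with $M_0^a$-orthonormal eigenbasis $X$, let $Y=X^T\Delta^aX$. Below, ``analytic'' for functions of $\sigma$ refers to a neighborhood of $\{\sigma=0\}$.

\begin{lemma}\label{lem:reduce}
For each eigenvalue $\lambda$ of $(K^a,M_0^a)$ there is an analytic symmetric matrix $\Psi_\lambda(\mu,\Delta,\sigma)$ whose nullity, for small $\sigma>0$, is the multiplicity of $\epsilon^a(\lambda+\sigma^2\mu)$ in $\sM_\sigma^{-1}\sK_\sigma$. At $\sigma=0$,
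\[
\Psi_\lambda=-\lambda Y-\mu I\ \ \text{for a definite stage},\qquad
\Psi_{\pm\lambda}=\tfrac12F\mp\lambda Y-\mu I\ \ \text{for a pair}.
\]
The linear map from $\Delta$ to the collection of all the symmetric matrices $Y$ is onto.
\end{lemma}

\begin{proof}
Let $\sA=\sK_\sigma-\epsilon^a\lambda'\sM_\sigma$ with $\lambda'\ne0$, and for now treat $\sigma,\epsilon,\lambda'$ and the $M^b$ as independent variables. For $y\in V^a$, let $Ey$ be the vector with component $y$ in $V^a$ such that $\sA Ey$ vanishes in all other stages. Multiply the equations of each stage $b>a$ by $\epsilon^{b-a}$. The system for the unknown components is then polynomial in $\epsilon$. At $\epsilon=0$ it is block triangular, with nonsingular diagonal blocks $\sK_\sigma|_{U^{a-1}}$ and $-\lambda'M^b$, $b>a$. Hence $E$ is analytic at $\epsilon=0$, and the Schur complement of $\sA$ onto $V^a$ is $K_\sigma^a-\lambda'M^a+O(\epsilon)$.

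Now use \eqref{eq:M}, put $\lambda'=\lambda+\sigma^2\mu$, and write $K_\sigma^a=K^a+\sigma^2D$. The Schur complement becomes
\[
K^a-\lambda M_0^a+\sigma^2\big(D-\lambda H^a-\lambda\Delta^a-\mu M_0^a\big)+O(\sigma^3).
\]
In an $M_0^a$-orthonormal eigenbasis, $K^a-\lambda M_0^a$ is diagonal and vanishes exactly on the eigenvectors $X$ of $\lambda$. Eliminating the other coordinates and dividing by $\sigma^2$ gives
\[
\Psi_\lambda=X^T(D-\lambda H^a-\lambda\Delta^a)X-\mu I+O(\sigma).
\]
The stated values follow from \eqref{eq:aug} and, for a path stage, from $X_\pm^TH^aX_\pm=\pm2x_1x_{2\ell}F_0$.

For a definite or hyperbolic stage, the matrices $Y$ are the diagonal blocks of a nonsingular congruence transform of the free part of $\Delta^a$, so they can be prescribed. For a path stage, $Y=\sum_vx_v^2\Delta_v$. If $\xi$ is the eigenvalue of $J_{2\ell}$ belonging to $x$, the three-term recurrence makes $x_v^2/x_1^2$ a polynomial of exact degree $v-1$ in $\xi^2$. The $\ell$ pairs have distinct values of $\xi^2$, so their matrices $Y$ can also be prescribed.
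\end{proof}

In a large stage, $F$ may have too low a rank to control the whole eigenspace. The next two lemmas provide exact eigenvectors for the rest of it. Let $\widehat\sM$ be obtained from $\sM_\sigma$ by setting $M^b=I$ in all path stages.

\begin{lemma}\label{lem:pair}
For each large stage $a$ there are a sign vector $s$, with $S$ nonsingular on $V^a$, and a matrix $\Gamma$ of rank at most $R$, both independent of $\sigma$, $\Delta$ and the base parameters, such that $\sK x=\nu\widehat\sM x$ and $\Gamma x=0$ imply
\[
\sK_\sigma Sx=-\nu\sM_\sigma Sx,\qquad \sK_\sigma S^2x=\nu\sM_\sigma S^2x .
\]
\end{lemma}

\begin{proof}
Let $u$ and $v$ lie in blocks $j$ and $j'$. Choose $s$ with $s_j\ne0$ and $w(s)=r_j$. If $s_j+s_{j'}\ne0$, then $w_{K^a}(s)=2n>r_j$, contrary to Lemma~\ref{lem:w}. So $S$ is nonsingular on $V^a$.

Let $\Gamma x=0$ express the following conditions:
\begin{itemize}
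\item $(S\sK+\sK S)x=0$ and $(S\sK+\sK S)Sx=0$;
\item in all blocks where $s$ is nonzero, the coordinates of $x$ in path stages vanish;
\item for each augmenting stage in such a block, $z=0$ and $\Phi u=0$.
\end{itemize}
By Proposition~\ref{prop:chain}(ii), $\rank\Gamma\le(2+2N^2+2)w(s)\le R$.

Since $S$ commutes with $\widehat\sM$, the first condition makes $Sx$ and $S^2x$ eigenvectors of $(\sK,\widehat\sM)$ for $-\nu$ and $\nu$, or zero. Let $y$ be either of them. It vanishes in the blocks where $s$ is zero, so it satisfies the last two conditions in every block. Hence $\widehat\sM y=\sM_\sigma y$ and $G_\sigma y=y$. Also $\sM_\sigma y$ vanishes in all augmenting stages, so $G_\sigma^T\sM_\sigma y=\sM_\sigma y$. The result follows.
\end{proof}

To use this lemma, we need solutions of $\Gamma x=0$ that vary continuously with the preconditioner, even though the rank of these conditions on an eigenspace may jump. This is the reason for dividing the stages into halves.

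\begin{lemma}\label{lem:generic}
There are base parameters arbitrarily close to $(I,1,2)$ for which the following holds. For each pair $\pm\lambda$ of each large stage $a$, with multiplicity $k$, there are an analytic family of subspaces $C(\Delta,\sigma)\subseteq\R^k$ of codimension $R$ and an analytic symmetric matrix $\widehat\Psi(\Delta,\sigma)$ such that:
\begin{enumerate}[label=(\roman*)]
\item $C_0=C(\Delta,0)$ is independent of $\Delta$ and lies in $\ker F$, and $\widehat\Psi(\Delta,0)=-\lambda Y$;
\item if $\sigma>0$ is small and $\widehat\Psi$ vanishes on $C$, then both $\epsilon^a\lambda$ and $-\epsilon^a\lambda$ have multiplicity at least $k-R$ in $\sM_\sigma^{-1}\sK_\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{An analytic subspace of the kernel.} Define $E$ as in Lemma~\ref{lem:reduce}, but for $\sA=\sK-\epsilon^a\lambda\widehat\sM$. It is a rational function of $\epsilon$, $\lambda$ and the matrices $M^b$ of the definite and hyperbolic stages $b\ne a$. Treat these as independent variables, with $M^b=\diag(M_u,M_v)$ in a hyperbolic stage. Let $r\le R$ be the generic rank of $\Gamma E$, and fix $r$ generically independent rows.

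Multiply the $r\times r$ minors of these rows by $\det\sA'$, where $\sA'$ is the principal submatrix of $\sA$ on the stages other than $a$. (For $r=0$, the only minor is $1$.) By Schur's formula, each product is the determinant of $\sA'$ bordered by constant rows and columns. It is therefore a Laurent polynomial in $\epsilon$, and it is affine along every rank-one direction in each $M^b$. Divide the vector of these products by the lowest power of $\epsilon$ that occurs in it. The result $\phi$ is a polynomial vector with the same affine property, and $\phi_0=\phi|_{\epsilon=0}$ is not identically zero.

Consider a point with $\epsilon=0$, $\lambda>0$, all $M^b$ positive definite, and $\phi_0\ne0$. The vector $\phi$ satisfies the Pl\"ucker relations identically, so near this point it defines an analytic family of $r$-dimensional spaces of row vectors. These equal the row space of $\Gamma E$ on a dense set, and by continuity they contain it everywhere. Their annihilators form an analytic family $\sN\subseteq\ker(\Gamma E)$ of codimension $r$ in $V^a$.

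\emph{Choice of the base parameters.} At $\epsilon=0$ and $M^b=M_0^b$, we require
\begin{equation}\label{eq:generic}
\phi_0\ne0\qquad\text{and}\qquad \range(X_+)+\sN=V^a .
\end{equation}
Together these say that the product of $\phi_0$ with the $r$th compound matrix of $X_+$ is nonzero. This product is analytic in the base parameters, which range over a connected manifold. If it is nonzero somewhere, then \eqref{eq:generic} holds on a dense open set, and the conditions for all pairs can be met together.

Start with any $\lambda>0$ and positive definite matrices $M^b$ for which $\phi_0\ne0$. For a definite stage, write $M^b=P^T\diag(d)P$ with $P$ orthogonal. For a hyperbolic stage, simultaneous diagonalization gives $M_u=P^TP$ and $M_v=P^{-1}\diag(d)P^{-T}$. In both cases $\phi_0$ has degree at most one in each entry of $d$. By Lemma~\ref{lem:two}, we can keep $\phi_0\ne0$ while replacing $d$ by a positive vector that, after a permutation, is constant on each half. Changing the sign of a row of $P$ if necessary, $M^b$ is now a base matrix. We do this for one stage $b$ after another.

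It remains to choose $P$ in stage $a$. Take $n\times r$ matrices $U,U'$ such that the columns of $\left[\begin{smallmatrix}U\\ \lambda U'\end{smallmatrix}\right]$ span a complement of $\sN$. The spaces
\[
\{u:(u,0)\in\sN,\ U'^Tu=0\},\qquad \{v:(0,v)\in\sN,\ U^Tv=0\}
\]
have codimension at most $2r$ in $\R^n$, so the pairing $u^Tv$ between them has rank at least $n-4r\ge r$. By adding vectors from these spaces to the columns of $U$ and $U'$, we can arrange that $U^TU'=I$, and we still have a complement of $\sN$. Complete $U$ and $U'$ to dual bases. This gives $P$, with $\det P>0$, for which $U$ and $U'$ are corresponding columns of $P^{-1}$ and $P^T$ in the required half. By \eqref{eq:XF}, this proves \eqref{eq:generic}.

\emph{Conclusion.} Apply the second elimination in Lemma~\ref{lem:reduce} to $(\sK,\widehat\sM)$, with $\mu=0$. It gives analytic matrices $\widehat\Psi=-\lambda Y+O(\sigma)$ and $\widehat X=X_++O(\sigma)$ such that, if $\widehat\Psi c=0$, then $x=E\widehat Xc$ satisfies $\sK x=\epsilon^a\lambda\widehat\sM x$. By \eqref{eq:generic}, the spaces $\{c:\widehat Xc\in\sN\}$ form an analytic family of codimension $r$, independent of $\Delta$ at $\sigma=0$. Intersect them with a fixed transversal subspace of codimension $R-r$ to obtain $C$.

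For $c\in C$ we have $\Gamma E\widehat Xc=0$. This includes the condition $\Phi u=0$ for stage $a$, which at $\sigma=0$ gives $Fc=0$. Thus (i) holds. For (ii), apply Lemma~\ref{lem:pair}. The maps $c\mapsto Sx$ and $c\mapsto S^2x$ are injective, because $x$ has component $\widehat Xc$ in $V^a$ and $S$ is nonsingular there.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. For every nonsingular real symmetric matrix $\sK$ with $N\times N$ blocks, there is a symmetric positive definite matrix $\sM$, block diagonal in the same partition, such that $\sM^{-1}\sK$ has at most $cN^{10}$ distinct eigenvalues.
\end{theorem}

\begin{proof}
Choose the base parameters by Lemma~\ref{lem:generic}. For the pairs of small stages and path stages, put $C_0=0$. For every pair, let $W$ be the Euclidean orthogonal complement of $C_0$, so that $F=F_W\oplus0$.

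In a path stage, $F_W$ is a nonzero multiple of $F_0$, so it has a $5$-splitting. In a hyperbolic stage, $F$ tends to $\eta(F_0\oplus0)$ as $P\to I$, and $F_W$ has the same order as $F_0$. Hence the spectrum of $F_W$ tends to that of $\eta F_0$. For $P$ close enough to $I$, openness, Lemma~\ref{lem:split} and \eqref{eq:k} give a $d$-splitting of $F_W$ with $d=O(N^7)$. For each pair, fix such a splitting $F_W=A+B$ with $A$ and $B$ nonsingular.

The unknowns are $\Delta$ and, for each pair, a scalar $\mu_l$ for each distinct eigenvalue of $A$ and a scalar $\mu_l'$ for each distinct eigenvalue of $B$. As a starting point, give the scalars these eigenvalues. Using the last claim of Lemma~\ref{lem:reduce}, choose $\Delta$ so that
\[
Y=0\ \text{ in definite stages},\qquad
\lambda Y=\tfrac12F-(A\oplus0)\ \text{ for each pair}.
\]
At this point and $\sigma=0$, we have $\Psi_\lambda=(A\oplus0)-\mu I$ and $\Psi_{-\lambda}=(B\oplus0)-\mu I$ for each pair. We impose three sets of equations:
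\begin{enumerate}[label=(\alph*)]
\item $\Psi_\lambda(0,\Delta,\sigma)=0$, for each eigenvalue of each definite stage;
\item the nullity equations for $\Psi_\lambda(\mu_l,\Delta,\sigma)$ and $\Psi_{-\lambda}(\mu_l',\Delta,\sigma)$, for each pair;
\item the vanishing of the $(C,C)$ and $(C^\perp,C)$ blocks of $\widehat\Psi$, for each pair of each large stage.
\end{enumerate}
In (c) we use an analytic orthonormal basis adapted to $C$ and independent of $\Delta$ at $\sigma=0$.

The starting point solves all the equations at $\sigma=0$. We claim that their derivative with respect to the unknowns is onto there. At $\sigma=0$ the equations decouple in terms of the matrices $Y$, which can be varied independently. For (a) the claim is immediate. For a pair, the derivative of (b) involves only the scalars and the $(W,W)$ block of $Y$. It is the surjective map \eqref{eq:onto}, with $E$ equal to $-\lambda$ times the change in that block. The derivative of (c) is $-\lambda$ times the change in the remaining blocks of $Y$. This proves the claim. By the implicit function theorem, for all small $\sigma>0$ the equations have a solution near the starting point.

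We now count eigenvalues. A definite stage gives at most two, whose multiplicities add up to its dimension. Consider a pair of multiplicity $k$. By (b), the numbers $\epsilon^a(\lambda+\sigma^2\mu_l)$ have total multiplicity $\dim W$, as do the numbers $\epsilon^a(-\lambda+\sigma^2\mu_l')$. By (c) and Lemma~\ref{lem:generic}, each of $\pm\epsilon^a\lambda$ has multiplicity at least $k-\dim W$. Since $A$ and $B$ are nonsingular, the listed numbers are all distinct for small $\sigma$. Their multiplicities account for the full dimension, so there are no other eigenvalues.

The definite stages contribute $O(N^3)$ eigenvalues, and so do the path stages, each of which has at most $N$ pairs. The hyperbolic stages contribute $N^3\cdot O(N^7)$. Finally, $\sM=G_\sigma^{-T}\sM_\sigma G_\sigma^{-1}$ is positive definite and block diagonal, and $\sM^{-1}\sK$ is similar to $\sM_\sigma^{-1}\sK_\sigma$. Undoing the block diagonal change of basis completes the proof.
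\end{proof}

\paragraph{Remark 1} No bound smaller than $N$ is possible. If $\sK$ is tridiagonal with scalar blocks and nonzero subdiagonal, then so is $\sM^{-1/2}\sK\sM^{-1/2}$, and its $N$ eigenvalues are simple.

\paragraph{Remark 2} A nonsingular nonsymmetric matrix $B$ with $N\times N$ blocks can be treated through $\left[\begin{smallmatrix}0&B^T\\B&0\end{smallmatrix}\right]$. Here every $r_i$ is zero, and the chain consists of at most $N^2$ hyperbolic stages, all large with $R=0$. The proof then gives nonsingular block diagonal matrices $D_1,D_2$ such that $D_1BD_2$ has at most $2N^2$ distinct singular values.

\section{Concluding remarks}\label{sec:conclusions}

We have shown that nonsingularity and symmetry suffice for the existence of an ideal positive definite block diagonal preconditioner, with a number of eigenvalues that is polynomial in the number of blocks. For example, the theorem applies to a nonsingular symmetric saddle-point matrix whose leading block has any nullity or inertia, even when the primal and dual unknowns are divided among subdomains and the preconditioner may not couple them.

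The bound $O(N^{10})$ is the product of $O(N^3)$ stages and the ratio $O(N^7)$ in \eqref{eq:k}. We do not expect it to be sharp, and we do not know whether $O(N)$ eigenvalues always suffice. Our construction also uses exact ranks and exact Schur complements, and it places the eigenvalues on widely separated scales, so it does not predict convergence in floating point arithmetic. Another open question is whether GMRES, with a single block diagonal preconditioner, admits a comparable bound for nonsymmetric systems.

\begin{thebibliography}{99}

\bibitem{barrett} W. Barrett, S. Fallat, H. T. Hall, L. Hogben, J. C.-H. Lin, and B. L. Shader. Generalizations of the strong Arnold property and the minimum number of distinct eigenvalues of a graph. \emph{Electron. J. Combin.}, 24, 2017.

\bibitem{bsz} A. Beigl, J. Sogn, and W. Zulehner. Robust preconditioners for multiple saddle point problems and applications to optimal control problems. arXiv:1912.09995, 2019.

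\bibitem{bmpp} L. Bergamaschi, A. Mart\'inez, J. W. Pearson, and A. Potschka. Eigenvalue bounds for preconditioned symmetric multiple saddle-point matrices. arXiv:2506.02816, 2025.

\bibitem{bg} S. Bradley and C. Greif. Augmentation-based preconditioners for saddle-point systems with singular leading blocks. arXiv:2206.13624, 2022.

\bibitem{bp} J. R. Bunch and B. N. Parlett. Direct methods for solving symmetric indefinite systems of linear equations. \emph{SIAM J. Numer. Anal.}, 8, 1971.

\bibitem{deo} G. N. de Oliveira. On the multiplicative inverse eigenvalue problem. \emph{Canad. Math. Bull.}, 15, 1972.

\bibitem{fno} S. Friedland, J. Nocedal, and M. L. Overton. The formulation and analysis of numerical methods for inverse eigenvalue problems. \emph{SIAM J. Numer. Anal.}, 24, 1987.

\bibitem{gottlieb} D. H. Gottlieb. A certain class of incidence matrices. \emph{Proc. Amer. Math. Soc.}, 17, 1966.

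\bibitem{gs} C. Greif and D. Sch\"otzau. Preconditioners for the discretized time-harmonic Maxwell equations in mixed form. \emph{Numer. Linear Algebra Appl.}, 14, 2007.

\bibitem{mgw} M. F. Murphy, G. H. Golub, and A. J. Wathen. A note on preconditioning for indefinite linear systems. \emph{SIAM J. Sci. Comput.}, 21, 2000.

\bibitem{pp} J. W. Pearson and A. Potschka. On symmetric positive definite preconditioners for multiple saddle-point systems. arXiv:2106.12433, 2021.

\bibitem{sz} J. Sogn and W. Zulehner. Schur complement preconditioners for multiple saddle point problems of block tridiagonal form with application to optimization problems. arXiv:1708.09245, 2017.

\bibitem{so} B. S. Southworth and S. Olivier. A note on $2\times2$ block-diagonal preconditioning. arXiv:2001.00711, 2020.

\end{thebibliography}

\end{document}
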